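# When the Best Subset in Hindsight Can Be Matched or Beaten in High-Dimensional Multivariate Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a normal linear regression with $n$ observations, $p$ responses, $k$ explanatory variables and an unknown covariance matrix, under the loss that underlies $\mathrm C_p$. Let $\kappa$ be the condition number of the design matrix, and suppose that $\kappa k\le\gamma\min(p,n-p)$ for a small absolute constant $\gamma$. We give an explicit estimator, computed without any search over subsets, whose loss is no larger than that of *every one* of the $2^k$ subset least squares fits. The exceptional probability is exponentially small in $\min(p,n-p)/\kappa$, and nothing is assumed about the regression coefficients.

We also study when such a property can hold uniformly with probability tending to one. For bounded $k$, $\limsup p/n<1$ and any family of at least two models, it is attainable if and only if $p\alpha\to\infty$, where $\alpha$ measures the angles between the models. For all subsets with $k\to\infty$, bounded $\kappa$ and $\limsup(p+k)/n<1$, the critical order of $p$ is $\log k$. No rule that only selects a least squares fit has the property. For fixed $k$, bounded $\kappa$ and $p/n\to c\in(0,1)$, normality can be replaced by i.i.d. standardized errors with four moments, at the cost of the exponential rate.

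*AMS 2000 subject classification:* primary 62H12; secondary 62J07

*Key Words and Phrases:* Best subset, $\mathrm C_p$, High-dimensional criteria, Multivariate linear regression, Oracle inequality, Singular value shrinkage.

## 1. Introduction

Let $\mathbf Y:n\times p$ contain $n$ observations on $p$ responses, and let $\mathbf X:n\times k$ be a nonrandom matrix of rank $k$. Except in Theorem 4.1, our model is

$$\mathbf Y\sim \mathrm N_{n\times p}(\mathbf X\Theta,\Sigma\otimes I_n),\qquad \nu=n-k-p-1>0, \tag{1.1}$$

where $\Theta$ and the positive definite matrix $\Sigma$ are unknown. A candidate model is a subset $j$ of $\omega=\{1,\dots,k\}$, possibly empty, with $k_j$ elements. Write $\hat\Theta_j$ for its least squares estimator, with zero rows outside $j$. Write $S_j$ for its residual sum of squares and products matrix, and put $S=S_\omega$. The loss of an estimator $\hat\Theta$ is

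$$L(\hat\Theta)=\operatorname{tr}\Sigma^{-1}(\hat\Theta-\Theta)'\mathbf X'\mathbf X(\hat\Theta-\Theta),\qquad L(j)=L(\hat\Theta_j). \tag{1.2}$$

The $\mathrm C_p$-type risk of $j$ is $np+\mathrm E L(j)$. Fujikoshi and Satoh (1997) modified the criterion of Mallows (1973) to obtain its exactly unbiased estimator

$$\mathrm{MC}_p(j)=\nu\operatorname{tr}S^{-1}S_j+2pk_j+p(p+1). \tag{1.3}$$

The reason for estimating the risk is to predict as well as the best member of a family $\mathcal F$ of candidates. We always assume that $\mathcal F$ has at least two members, and we measure the shortfall by the regret

$$\operatorname{Reg}(\hat\Theta)=L(\hat\Theta)-\min_{j\in\mathcal F}L(j). \tag{1.4}$$

The benchmark in (1.4) is chosen with knowledge of $\Theta$, $\Sigma$ and the realized errors.

Fujikoshi, Sakurai and Yanagihara (2012) and Yanagihara, Wakaki and Fujikoshi (2015) discovered that criteria of AIC type and $\mathrm C_p$ type can be consistent when $p/n\to c\in(0,1)$. Bai, Fujikoshi and Hu (2018) and Oda and Yanagihara (2019) treated growing $k$. These results require lower bounds on the noncentrality matrices. Yanagihara (2020) and Imori (2023) gave conditions for asymptotic efficiency, which means that the regret is of smaller order than the minimum loss.

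For a known error variance, finite-sample bounds on regret were obtained by Leung and Barron (2006), Dai et al. (2014) and Bellec (2018). They have a positive remainder of order $\log|\mathcal F|$, or a weighted version of it. For a single response, a logarithmic price for subset selection is unavoidable (Foster and George, 1994). Lounici et al. (2011) showed that many responses remove $\log k$ from the *rate* of estimation. Chen, Klusowski and Tan (2023) proved that stacking improves on the model selected from the data, for nested models with known variance and dimension gaps of at least three. Cui and Yang (2026) studied when the best average of nonnested models improves on the best single model.

In this paper we ask whether the regret can be made *nonpositive*, with high probability and uniformly in $(\Theta,\Sigma)$. In Section 2 we show that one singular value correction of the $\mathrm{MC}_p$ fit achieves this when the models are separated and $k$ is small relative to $p$ and $n-p$. In Section 3 we obtain the same conclusion for all $2^k$ subsets without searching among them. Section 4 treats nonnormal errors, and larger $k$ for well-conditioned designs. In Section 5 we show that no selection criterion has the property, and we give a necessary and sufficient condition for bounded $k$. Proofs are in the Appendix.

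We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}AB'$.

## 2. A Singular Value Correction of $\mathrm{MC}_p$

Put

$$G=\mathbf X'\mathbf X,\qquad Z=G^{-1/2}\mathbf X'\mathbf Y,\qquad \hat F=\nu ZS^{-1}Z'.$$

Let $x_i$ be the $i$th column of $G^{1/2}$. Let $P_j$ be the $k\times k$ orthogonal projection onto the span of $\{x_i:i\in j\}$, and put $Q_j=I_k-P_j$. Then $\hat\Theta_j=G^{-1/2}P_jZ$. For $k\le p$, define

$$\hat H=I_k-p\hat F^{-1},\qquad D_j=(\hat H-P_j)\hat F^{1/2}=Q_j\hat F^{1/2}-p\hat F^{-1/2}. \tag{2.1}$$

Apart from the choice of a constant, $G^{-1/2}\hat HZ$ is the estimator of Efron and Morris (1972); see Konno (1991) for unknown $\Sigma$. Since $S_j=S+Z'Q_jZ$, we have

$$\mathrm{MC}_p(j)=\|D_j\|_F^2+\text{a term not depending on }j. \tag{2.2}$$

Let $T_t(D)$ be the matrix obtained from $D$ by replacing each singular value $\sigma$ by $\max(\sigma-t,0)$. Given a model $l$ and a number $a\in(0,1]$, we propose

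$$\tilde\Theta(l)=\hat\Theta_l+G^{-1/2}\,T_t(D_l)\,\hat F^{-1/2}Z,\qquad t=\frac{\sqrt{ap}}{16}. \tag{2.3}$$

The least squares fit is left unchanged when $\|D_l\|\le t$.

Let $h(j,l)$ be the number of variables that belong to exactly one of $j$ and $l$. This is also the rank of $P_j-P_l$. Define

$$\alpha=\min_{j,l\in\mathcal F,\ j\ne l}\frac{\|P_j-P_l\|_*}{h(j,l)},\qquad d=\min(p,n-p). \tag{2.4}$$

The ratio in (2.4) is an average sine of the angles between two models. For a nested family, $\alpha=1$ for every design. In general $1/\kappa\le\alpha\le1$, where $\kappa$ is the ratio of the largest to the smallest singular value of $\mathbf X$ (Lemma A.1). Let $\hat j_{\rm MC}$ minimize $\mathrm{MC}_p$ over $\mathcal F$.

**Theorem 2.1.** *There is an absolute constant $\gamma>0$ with the following property. Suppose that* (1.1) *holds, together with*

A1 (The separation): $0<a\le\alpha$.

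A2 (The dimensions): $k\le\gamma ad$.

*Put $\hat j=\hat j_{\rm MC}$. Then, for every $\Theta$ and $\Sigma$:*

(1) *With probability at least $1-e^{-\gamma ad}$,*

$$L(\tilde\Theta(\hat j))\le L(j)-\frac{ap}{30}\,h(j,\hat j)\qquad\text{for all } j\in\mathcal F. \tag{2.5}$$

(2) *The expected loss satisfies*

$$\mathrm E L(\tilde\Theta(\hat j))\le \mathrm E\min_{j\in\mathcal F}L(j)+p\,e^{-\gamma ad}. \tag{2.6}$$

Consider the framework of Fujikoshi, Sakurai and Yanagihara (2012), where $k$ is fixed and $p/n\to c\in(0,1)$. If the family is nested or $\kappa$ is bounded, we can keep $a$ fixed. The exceptional probability and the remainder in (2.6) are then exponentially small in $n$. No condition on the noncentrality matrices is needed, so the theorem covers weak signals and ties between models.

The correction works because $\hat H\hat F^{1/2}$ estimates $H_*\hat F^{1/2}$ accurately in operator norm, where $H_*$ is the matrix $H$ that minimizes the realized loss of $G^{-1/2}HZ$. Two separated projections cannot both be close to $H_*$. Thus either the best model is recognizable, or there is enough room for shrinkage to pay for a wrong choice.

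## 3. An Estimator without Subset Search

When $\mathcal F$ consists of all subsets, $\hat j_{\rm MC}$ is a minimizer over $2^k$ models. This minimization can be avoided.

Rescaling the columns of $\mathbf X$ changes neither the fitted values nor the losses. Choose any column scaling, and then multiply $\mathbf X$ by a scalar so that

$$\kappa^{-1}I_k\le G\le\kappa I_k. \tag{3.1}$$

Let $\hat\theta_i'$ be the $i$th row of $G^{-1/2}\hat HZ$, and define

$$\hat j_{\rm T}=\{i:\ \nu\,\hat\theta_i'S^{-1}\hat\theta_i>p/2\}. \tag{3.2}$$

Let $\theta_i'$ be the $i$th row of $\Theta$, and let $j_0=\{i:\theta_i\ne0\}$ be the true model.

**Theorem 3.1.** *Suppose that* (1.1), (3.1) *and* A2 *hold with $0<a\le1/\kappa$. Let $\mathcal F$ consist of all subsets of $\omega$. Then both conclusions of Theorem 2.1 hold with $\hat j=\hat j_{\rm T}$. Moreover, with probability at least $1-e^{-\gamma ad}$,*

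$$\{i:\theta_i'\Sigma^{-1}\theta_i\ge14\kappa p\}\subseteq\hat j_{\rm T}\subseteq j_0. \tag{3.3}$$

Computing $\tilde\Theta(\hat j_{\rm T})$ takes a fixed number of matrix products and decompositions. With $a=1/\kappa$, the only condition on the design and the dimensions is $\kappa k\le\gamma\min(p,n-p)$. Hence $k$ may be a small fixed fraction of $n$ when $\kappa$ is bounded and $p/n\to c\in(0,1)$.

The corrected estimator need not have zero rows outside $\hat j_{\rm T}$. We have not optimized the constants, and the value of $\gamma$ given by the proof is very small.

## 4. Nonnormal Errors and Many Explanatory Variables

In the proof of (2.5), normality is used only to bound the probability of one event. For fixed $k$ it can be dropped.

**Theorem 4.1.** *Let $\mathbf Y=\mathbf X\Theta+\mathcal E\Sigma^{1/2}$, where the entries of $\mathcal E$ are i.i.d. from a fixed distribution with mean $0$, variance $1$ and finite fourth moment. Let $k$ and $a>0$ be fixed, and let $p/n\to c\in(0,1)$. Then* (2.5) *holds with probability tending to one, uniformly in $(\Theta,\Sigma)$, in each of the following cases:*

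(1) *$\hat j=\hat j_{\rm MC}$ and $a\le\alpha$.*

(2) *$\hat j=\hat j_{\rm T}$,* (3.1) *holds, $a\le1/\kappa$, and $\mathcal F$ consists of all subsets.*

Next we return to (1.1) and allow $k$ to be comparable with $p$, or much larger. Extend $\mathrm{MC}_p$, up to an additive constant, to $k\times k$ matrices by

$$C(H)=\operatorname{tr}(I_k-H)\hat F(I_k-H)'+2p\operatorname{tr}H.$$

For a probability vector $w=(w_j)_{j\subseteq\omega}$, put $H_w=\sum_jw_jP_j$. Define

$$\hat w\in\arg\min_w\Big\{\tfrac12C(H_w)+\tfrac12\sum_jw_jC(P_j)\Big\},\qquad \hat\Theta_{\rm Q}=G^{-1/2}H_{\hat w}Z. \tag{4.1}$$

This is the $Q$-aggregation method of Dai et al. (2014) and Bellec (2018), applied with the estimated metric $\nu S^{-1}$. Unlike the estimator of Section 3, it involves all $2^k$ models.

**Theorem 4.2.** *Fix $\kappa_0\ge1$ and $c_1\in(0,1)$. There are constants $C_1,\gamma_1>0$, depending only on $\kappa_0$ and $c_1$, with the following property. Suppose that* (1.1) *holds, together with*

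A3 (The design): $\kappa\le\kappa_0$.

A4 (The dimensions): $p+k\le c_1n$ *and* $p\ge C_1\log(2k)$.

*Then, for the family of all subsets and for every $\Theta$ and $\Sigma$,*

$$P\{\operatorname{Reg}(\hat\Theta_{\rm Q})>0\}\le e^{-\gamma_1p},\qquad \mathrm E\operatorname{Reg}(\hat\Theta_{\rm Q})\le e^{-\gamma_1p}.$$

For designs with bounded $\kappa$, this covers all positive limits of $p/n$ and $k/n$ whose sum is less than one. The optimality inequality (B.4) used in the proof is known. The new steps are to absorb its remainder by the separation of the models, and to control $\nu S^{-1}$ over all subsets, although this matrix need not be consistent in operator norm.

## 5. Necessity of the Conditions

The lower bounds of this section hold under (1.1) even if $\Sigma$ is known, and they allow randomized procedures. The first shows that no refinement of a selection criterion can replace the correction (2.3).

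**Theorem 5.1.** *Let $\hat j$ be any selection rule with values in $\mathcal F$.*

(1) *For some $\Theta$, $P\{\operatorname{Reg}(\hat\Theta_{\hat j})>0\}\ge1/2$.*

(2) *If $\mathcal F$ contains two nested models that differ by $r$ variables, then for some $\Theta$,*

$$\mathrm EL(\hat\Theta_{\hat j})\ge\min_{j\in\mathcal F}\mathrm EL(j)+0.47\sqrt{pr}.$$

For all subsets, therefore, each of AIC, CAIC, MAIC, HAIC, $\mathrm C_p$ and $\mathrm{MC}_p$ has a maximal expected regret of at least $0.47\sqrt{pk}$. The next theorem applies to arbitrary estimators. We write $\Phi$ for the standard normal distribution function.

**Theorem 5.2.** *Let $\hat\Theta$ be any estimator.*

(1) *Put $\beta=\frac12\exp(-k^3p^2\alpha^2/2)$. For some $\Theta$,*

$$P\{\operatorname{Reg}(\hat\Theta)>0\}\ge\tfrac14\beta\,\Phi(-2/\sqrt\beta).$$

(2) *If $\mathcal F$ consists of all subsets and $k\ge2\kappa^2e^{4p}$, then $P\{\operatorname{Reg}(\hat\Theta)>0\}\ge1/4$ for some $\Theta$.*

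Part (2) shows that the order $\log k$ in A4 cannot be reduced. Part (1), applied along subsequences, and Theorem 2.1 with $a=\alpha$ give a complete answer for bounded $k$.

**Corollary 5.3.** *Under* (1.1), *let $n\to\infty$ with $k$ bounded and $\limsup p/n<1$. The design and the family may vary arbitrarily with $n$. There exist estimators with*

$$\inf_{\Theta,\Sigma}P\Big\{L(\hat\Theta)\le\min_{j\in\mathcal F}L(j)\Big\}\to1$$

*if and only if $p\alpha\to\infty$.*

We do not determine the exact boundary when $k$ and $\kappa$ both diverge.

## Appendix

## A. Preliminary Lemmas

The losses of the proposed estimators and of the candidate fits are unchanged by the transformation $\mathbf Y\to\mathbf Y\Sigma^{-1/2}$. We therefore take $\Sigma=I_p$. Write

$$Z=M+\Xi,\qquad M=G^{1/2}\Theta.$$

Under (1.1), $\Xi$ has independent standard normal entries and is independent of $S\sim\mathrm W_p(n-k,I_p)$. The loss of $G^{-1/2}HZ$ is $\|HZ-M\|_F^2$.

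**Lemma A.1.** *The range of $P_j-P_l$ equals that of $P_{j\cup l}-P_{j\cap l}$, and has dimension $h(j,l)$. The nonzero singular values of $P_j-P_l$ lie in $[1/\kappa,1]$.*

*Proof.* The kernel of a difference of two orthogonal projections is spanned by the intersection of their ranges and the intersection of their kernels. Since the $x_i$ are linearly independent, this gives the first assertion.

The singular values other than $0$ and $1$ are sines of nonzero principal angles between the two ranges. So it is enough to show that $\|Q_ly\|\ge\|y\|/\kappa$ for every vector $y=Q_{j\cap l}\sum_{i\in j\setminus l}b_ix_i$. Under the normalization (3.1), we have $\|y\|^2\le\kappa\|b\|^2$ and $\|Q_ly\|^2\ge\|b\|^2/\kappa$. ∎

For $k\le p$, put

$$F=ZZ',\quad F_0=MM'+pI_k,\quad H_*=MZ'F^{-1},\quad V=F^{1/2}\hat F^{-1}F^{1/2}.$$

The proofs of Theorems 2.1, 3.1 and 4.1 use the event

$$\|V-I_k\|\le\tfrac14,\qquad\|(\hat H-H_*)\hat F^{1/2}\|\le\tfrac t2,\qquad F\ge\tfrac12F_0. \tag{A.1}$$

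**Lemma A.2.** *Let $\gamma_0=10^{-7}$. Under* (1.1), *if $0<a\le1$ and $k\le\gamma_0ad$, then* (A.1) *has probability at least $1-e^{-\gamma_0ad}$.*

*Proof.* Conditionally on $Z$, we have $\nu V\sim\mathrm W_k(n-p,I_k)$; see Lemma A.3 of Fujikoshi, Sakurai and Yanagihara (2012) or Muirhead (1982, Theorem 3.2.11). Choose a nonrandom $O:p\times k$ with orthonormal columns such that $M=MOO'$.

For an $m\times k$ standard normal matrix with $m\ge k$, each of the bounds $\sigma_{\max}\le\sqrt m+\sqrt k+s$ and $\sigma_{\min}\ge\sqrt m-\sqrt k-s$ fails with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001). Take $s=\sqrt{ad}/1000$, and put $\rho=\sqrt k+s\le\sqrt{ad}/500$. Outside an event of probability $5e^{-s^2/2}$,

$$\|\Xi\Xi'-pI_k\|\le3\rho\sqrt p,\qquad\|\Xi O\|\le2\rho,\qquad\|V-I_k\|\le\frac{4\rho}{\sqrt{n-p}}.$$

The last bound uses $n-p-\nu=k+1\le2\rho^2$. Since $\gamma_0ad\ge k\ge1$, we have $5e^{-s^2/2}\le e^{-\gamma_0ad}$.

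Now $\|M'F_0^{-1/2}\|\le1$ and $F_0\ge pI_k$. Hence

$$\|(\Xi Z'-pI_k)F_0^{-1/2}\|\le5\rho,\qquad\|F_0^{-1/2}FF_0^{-1/2}-I_k\|\le7\rho/\sqrt p.$$

The first and third parts of (A.1) follow. For the second part, we use the identity

$$(\hat H-H_*)F^{1/2}=(\Xi Z'-pI_k)F^{-1/2}+pF^{-1/2}(I_k-V). \tag{A.2}$$

Its right side has norm at most $9\sqrt2\,\rho\sqrt{p/d}$. Also, $\|F^{-1/2}\hat F^{1/2}\|^2=\|V^{-1}\|\le4/3$. Thus $\|(\hat H-H_*)\hat F^{1/2}\|\le15\rho\sqrt{p/d}\le t/2$. ∎

The next lemma is deterministic. It adapts the usual argument for nuclear norm penalties (see Koltchinskii, Lounici and Tsybakov, 2011) to an estimated metric.

**Lemma A.3.** *Suppose that* (A.1) *holds. For any models $j$ and $l$, put $h=h(j,l)$ and $\Delta=D_j-D_l+T_t(D_l)$. Then $\|\Delta-D_j\|\le t$, and*

$$L(j)-L(\tilde\Theta(l))\ge\tfrac34\|\Delta\|_F^2-4t\sqrt h\,\|\Delta\|_F. \tag{A.3}$$

*In particular, if $\|\Delta\|_F\ge7t\sqrt h$, then the left side is at least $aph/30$.*

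*Proof.* Write

$$\Gamma=T_t(D_l),\qquad R=D_l-\Gamma,\qquad B=(P_j-P_l)\hat F^{1/2}=D_l-D_j.$$

Then $\|R\|\le t$ and $\langle R,\Gamma\rangle=t\|\Gamma\|_*$. Moreover, $\Delta=D_j-R=\Gamma-B$, and $B$ has rank $h$.

Put $D_*=(H_*-P_l)\hat F^{1/2}$ and $N=\hat F^{-1/2}F\hat F^{-1/2}$. The matrices $N$ and $V$ have the same eigenvalues. Since $(H_*Z-M)Z'=0$, every $k\times k$ matrix $A$ satisfies

$$\|(P_l+A\hat F^{-1/2})Z-M\|_F^2=\|H_*Z-M\|_F^2+\operatorname{tr}(A-D_*)N(A-D_*)'.$$

Taking $A=B$ and $A=\Gamma$, we obtain

$$L(j)-L(\tilde\Theta(l))=\operatorname{tr}\Delta N\Delta'+2\langle R+R_1,\Delta\rangle,$$

where $R_1=R(N-I_k)+(D_*-D_l)N$. By (A.1), $\|R_1\|\le t/4+5t/8\le t$. Therefore

$$\langle R+R_1,\Delta\rangle\ge t\,(\|\Gamma\|_*-\|B\|_*-\|\Delta\|_*).$$

Order singular values decreasingly. The inequality of Mirsky (1960) gives

$$\|\Gamma\|_*=\|\Delta+B\|_*\ge\sum_i|\sigma_i(\Delta)-\sigma_i(B)|\ge\|B\|_*+\|\Delta\|_*-2\sum_{i\le h}\sigma_i(\Delta).$$

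The last sum is at most $\sqrt h\,\|\Delta\|_F$, which proves (A.3). If $\|\Delta\|_F\ge7t\sqrt h$, the right side of (A.3) is at least $(35/4)t^2h\ge aph/30$. ∎

**Lemma A.4.** *Let $W=\nu S^{-1}$ and $f=n-k-p+1$. Under* (1.1), *suppose that $p\ge2$ and $p+k\le c_1n$. Then, for every nonrandom $p\times p$ matrix $\Omega$ and $2\le r\le f/6$,*

$$\{\mathrm E|\operatorname{tr}(W-I_p)\Omega|^r\}^{1/r}\le C_2\sqrt{r/n}\,\|\Omega\|_F,$$

*where $C_2$ depends only on $c_1$.*

*Proof.* We may take $\Omega$ symmetric. Write $S=U'U$, where $U$ is an $(n-k)\times p$ standard normal matrix. Proposition 10.4 of Halko, Martinsson and Tropp (2011) states that

$$P\{\|S^{-1}\|^{1/2}\ge ue\sqrt{n-k}/f\}\le u^{-f},\qquad u\ge1.$$

Hence $\mathrm E\|S^{-1}\|^{3r/2}\le2(e\sqrt n/f)^{3r}$.

For a smooth function $\varphi$ of a standard normal vector, the $L^r$ norm of $\varphi-\mathrm E\varphi$ is at most an absolute constant times $\sqrt r$ times the $L^r$ norm of the length of its gradient (Pisier, 1986). Apply this to $\varphi(U)=\nu\operatorname{tr}(S+\epsilon I_p)^{-1}\Omega$, whose gradient has length at most $2\nu\|S^{-1}\|^{3/2}\|\Omega\|_F$. Let $\epsilon\downarrow0$, using dominated convergence. The result follows from $\mathrm EW=I_p$ and $f\ge(1-c_1)n$. ∎

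## B. Proofs of Theorems

### B.1. Proof of Theorem 2.1

Suppose that (A.1) holds, and let $l=\hat j_{\rm MC}$. By Lemmas A.2 and A.3, part (1) follows if $\|\Delta\|_F\ge7t\sqrt h$ for every $j\in\mathcal F$. This is trivial for $j=l$, so let $j\ne l$.

Let $\Pi$ be the orthogonal projection onto the row space of $B=D_l-D_j$. It has rank $h$, and $D_l(I_k-\Pi)=D_j(I_k-\Pi)$. By (2.2) and the definition of $l$,

$$\|D_l\Pi\|_F\le\|D_j\Pi\|_F,\qquad\|B\|_F\le2\|D_j\Pi\|_F.$$

From (2.1) we have $P_jD_j=-pP_j\hat F^{-1/2}$, and likewise for $l$. Thus

$$P_jD_jB'=-pP_jQ_l,\qquad P_lD_lB'=pP_lQ_j.$$

Since $P_j-P_l=P_jQ_l-(P_lQ_j)'$ and $B'=\Pi B'$, assumption A1 gives

$$aph\le p\|P_j-P_l\|_*\le(\|D_j\Pi\|_F+\|D_l\Pi\|_F)\|B\|_F\le4\|D_j\Pi\|_F^2.$$

Hence $\|D_j\Pi\|_F\ge8t\sqrt h$. As $\|\Delta-D_j\|\le t$, we obtain $\|\Delta\|_F\ge\|\Delta\Pi\|_F\ge7t\sqrt h$. This proves (1).

For (2), let $l$ be any data-dependent model. With $R$ as in Lemma A.3,

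$$G^{1/2}\tilde\Theta(l)-M=\Xi-p\hat F^{-1}Z-R\hat F^{-1/2}Z,$$

so that

$$L(\tilde\Theta(l))\le3\{\|\Xi\|_F^2+p^2\|V\|^2\operatorname{tr}F^{-1}+kt^2\|V\|\}.$$

Given the other rows of $Z$, the variable $1/(F^{-1})_{ii}$ is noncentral chi-square with $p-k+1$ degrees of freedom. Therefore

$$\mathrm E(\operatorname{tr}F^{-1})^2\le\frac{k^2}{(p-k-1)(p-k-3)}.$$

Further, $V$ is independent of $F$, and $\mathrm E\|V\|^4$ is bounded under A2. Thus $\{\mathrm EL(\tilde\Theta(l))^2\}^{1/2}\le C_3pk$ for an absolute constant $C_3\ge1$.

By the Cauchy–Schwarz inequality, the complement of (A.1) contributes at most $C_3pk\,e^{-\gamma_0ad/2}$ to the expected regret. Take $\gamma=\gamma_0/(4C_3)$. Then A2 gives $C_3k\le e^{\gamma_0ad/4}$, and (2.6) follows. ∎

### B.2. Proof of Theorem 3.1

Suppose that (A.1) holds. Put $l=\hat j_{\rm T}$ and $K=\hat H\hat F^{1/2}$, and let $u_i$ be the $i$th column of $G^{-1/2}$. The bases $(u_i)$ and $(x_i)$ are dual, and their members have length at most $\sqrt\kappa$. By (3.2), $i\in l$ if and only if $\|K'u_i\|>\sqrt{p/2}$.

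Fix $j\subseteq\omega$. We claim that every $i$ belonging to exactly one of $j$ and $l$ satisfies

$$\max(\|D_j'x_i\|,\|D_j'u_i\|)\ge\sqrt{p/2}. \tag{B.1}$$

If $i\in l\setminus j$, then $P_ju_i=0$, so $D_j'u_i=K'u_i$ and (B.1) holds. If $i\in j\setminus l$, then $x_i'D_j=-px_i'\hat F^{-1/2}$. Since $K-D_j=P_j\hat F^{1/2}$, we have

$$x_i'D_j(K-D_j)'u_i=-p\,x_i'P_ju_i=-p.$$

Consequently $p\le\|D_j'x_i\|\,(\sqrt{p/2}+\|D_j'u_i\|)$, which again gives (B.1).

Replacing $D_j$ by $\Delta$ changes each norm in (B.1) by at most $t\sqrt\kappa\le\sqrt p/16$. Summing over the $h$ indices, we get

$$2\kappa\|\Delta\|_F^2\ge\operatorname{tr}\Delta'(G+G^{-1})\Delta\ge\Big(\frac1{\sqrt2}-\frac1{16}\Big)^2ph.$$

Thus $\|\Delta\|_F\ge0.45\sqrt{ph/\kappa}\ge7t\sqrt h$. Lemma A.3 gives (2.5), and (2.6) follows as in Section B.1.

It remains to prove (3.3). If $\theta_i=0$, then $u_i'H_*=0$. Hence $\|K'u_i\|\le t\sqrt\kappa/2<\sqrt{p/2}$, and $i\notin l$. In the other direction, (A.1) gives $\hat F\ge\frac45F\ge\frac25F_0$. Since $K=\hat F^{1/2}-p\hat F^{-1/2}$,

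$$\|K'u_i\|\ge\sqrt{2/5}\,\|\theta_i\|-\sqrt{5\kappa p/2}.$$

The right side exceeds $\sqrt{p/2}$ when $\|\theta_i\|^2\ge14\kappa p$. ∎

### B.3. Proof of Theorem 4.1

Both deductions of (2.5) from (A.1) were deterministic. It is therefore enough to show that (A.1) has probability tending to one along every sequence of designs and parameters. Limits of random quantities below are in probability.

Here $\Xi=U'\mathcal E$, where $U=\mathbf XG^{-1/2}$ has orthonormal columns. Let $O$ be as in Lemma A.2. Variance calculations give $\Xi\Xi'/p\to I_k$ and show that $\Xi O$ is bounded in probability. Hence

$$p^{-1/2}(\Xi Z'-pI_k)F_0^{-1/2}\to0,\qquad F_0^{-1/2}FF_0^{-1/2}\to I_k.$$

By (A.2), it remains to prove that $V\to I_k$. Put $J=(O,\Xi'/\sqrt p)$. Then $Z=(MO,\sqrt pI_k)J'$, and $F_0^{-1/2}(MO,\sqrt pI_k)$ has orthonormal rows. So it suffices to show that $\nu J'S^{-1}J\to I_{2k}$.

Write $T=\mathcal E'\mathcal E=S+\Xi'\Xi$. By the formula

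$$S^{-1}=T^{-1}+T^{-1}\Xi'(I_k-\Xi T^{-1}\Xi')^{-1}\Xi T^{-1},$$

the required limit follows from

$$nO'T^{-1}O\to(1-c)^{-1}I_k,\qquad\Xi T^{-1}\Xi'\to cI_k,\qquad\sqrt n\,\Xi T^{-1}O\to0. \tag{B.2}$$

These limits also show that $S$ is invertible with probability tending to one.

The extreme eigenvalues of $T/n$ converge to $(1\pm\sqrt c)^2$ (Bai and Yin, 1993). The spectral measures of $T/n$ and $\mathcal E\mathcal E'/p$ at nonrandom unit vectors converge to the Marchenko–Pastur laws with ratios $c$ and $1/c$ (Bai, Miao and Pan, 2007, Theorem 1). The first law has inverse moment $(1-c)^{-1}$, and the second has mass $c$ on $(0,\infty)$. With polarization, this proves the first two limits in (B.2).

For the third, fix nonrandom unit vectors $x\in\mathbb R^n$ and $o\in\mathbb R^p$, and a number $0<c_0<(1-\sqrt c)^2$. Put $y=n\mathcal ET^{-1}o$ if $T\ge c_0nI_p$, and $y=0$ otherwise. The coordinates of $y$ are exchangeable, and $\|y\|^2\le n/c_0$. Their mean $\bar y$ is therefore bounded, and

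$$\mathrm E(x'y)^2/n\le|\mathrm Ey_1y_2|+O(n^{-1})=\mathrm E\bar y^2+O(n^{-1}).$$

So we need only show that $\mathrm E|\bar y|\to0$.

Fix $r$. Let $\mathcal E_r$ consist of the first $r$ rows of $\mathcal E$, and put $T_r=T-\mathcal E_r'\mathcal E_r$. Then

$$\mathcal E_rT^{-1}=(I_r+\mathcal E_rT_r^{-1}\mathcal E_r')^{-1}\mathcal E_rT_r^{-1}.$$

Conditional means and variances given $T_r$ show that $\mathcal E_rT_r^{-1}\mathcal E_r'\to\{c/(1-c)\}I_r$. Put $g=nT_r^{-1}o$ if $T_r\ge c_0nI_p$, and $g=0$ otherwise. Then $g$ is independent of $\mathcal E_r$, $\|g\|\le1/c_0$, and

$$(y_1,\dots,y_r)'-(1-c)\mathcal E_rg\to0.$$

Both terms are bounded in $L^2$, so the convergence also holds in $L^1$. Exchangeability and Jensen's inequality give

$$\limsup\mathrm E|\bar y|\le\limsup\mathrm E\Big|\frac1r\sum_{i\le r}y_i\Big|\le\frac1{c_0\sqrt r}.$$

Letting $r\to\infty$ completes the proof. ∎

### B.4. Proof of Theorem 4.2

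We may assume (3.1). Constants in this proof depend only on $\kappa_0$ and $c_1$. By taking $C_1$ large, we may assume that $p$ and $n$ exceed any given constant.

Let $j_*$ minimize $\mathrm EL(j)=\|Q_jM\|_F^2+pk_j$, and put

$$A_j=P_j-P_{j_*},\quad\Pi_j=P_{j\cup j_*}-P_{j\cap j_*},\quad B_j=A_jZ,\quad b_j=\|B_j\|_F.$$

By Lemma A.1, $A_j=\Pi_jA_j\Pi_j$ and $\|\Pi_jZ\|_F\le\kappa_0b_j$. Write $[A,B]=\operatorname{tr}A(W-I_p)B'$, with $W$ as in Lemma A.4, and let $\epsilon=1/72$. We first show that, with probability at least $1-e^{-\gamma_2p}$ for a constant $\gamma_2>0$, all $j$ and $l$ satisfy

$$\begin{aligned}
&|\langle\Xi,B_j\rangle-p\operatorname{tr}A_j|\le\epsilon b_j^2,&\qquad&L(j)-L(j_*)\ge-\epsilon b_j^2,\\
&|[Q_{j_*}Z,B_j]|\le\epsilon b_j^2,&&|[B_j,B_l]|\le\epsilon b_jb_l.
\end{aligned} \tag{B.3}$$

The inequalities are trivial when an index equals $j_*$, so we exclude this case in Steps 1 and 2. Put $\eta=\epsilon/(4\kappa_0^2)$.

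*Step 1: the first line of* (B.3). Let $h=h(j,j_*)$ and $m_j=\|\Pi_jM\|_F^2+ph$. For $A=A_j$ and $A=\Pi_j$, consider the inequalities

$$|\langle\Xi,A\Xi\rangle-p\operatorname{tr}A|\le\eta ph,\qquad|\langle\Xi,AM\rangle|\le\eta m_j.$$

By Bernstein's inequality for weighted chi-squares and the normal tail bound, they hold except with probability $8e^{-\gamma_3ph}$, for a constant $\gamma_3>0$. At most $k^h$ models have a given $h$. For large $C_1$, the total failure probability is thus at most $e^{-\gamma_3p/2}$.

When these inequalities hold, $\|\Pi_jZ\|_F^2\ge(1-3\eta)m_j\ge m_j/2$, and so $m_j\le2\kappa_0^2b_j^2$. The first line of (B.3) follows, because the definition of $j_*$ gives

$$L(j)-L(j_*)\ge\langle\Xi,A_j\Xi\rangle-p\operatorname{tr}A_j.$$

*Step 2: the second line of* (B.3). Condition on $Z$, and put $Z_j=\Pi_jZ/\|\Pi_jZ\|_F$. Since $Q_{j_*}$ commutes with $\Pi_j$, it suffices to prove

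$$|\operatorname{tr}(W-I_p)Z_j'AZ_l|\le\eta$$

for $A=A_jA_l$, and for $A=Q_{j_*}A_j$ with $l=j$. There are at most $2\cdot4^k$ cases, and $\|A\|\le1$ in each.

For $i\notin j_*$, put $v_i=Q_{j_*}x_i$. For $i\in j_*$, let $(v_i)$ be the basis dual to $(x_i)_{i\in j_*}$ within their span. The Gram matrix of all the $v_i$ is block diagonal. Its blocks are a Schur complement of $G$ and the inverse of a principal submatrix of $G$, so its eigenvalues lie in $[1/\kappa_0,\kappa_0]$. The $v_i$ with $i$ in exactly one of $j$ and $j_*$ form a basis of the range of $\Pi_j$. Define

$$y_i=\frac{Z'v_i}{\|Z'v_i\|},\qquad\mu=\max_{i,i'}|y_i'(W-I_p)y_{i'}|.$$

For a constant $q\ge1$, let $Z_j^+$ be the part of the singular value decomposition of $Z_j$ with singular values at least $q^{-1/2}$. Then $\|Z_j^+\|_*\le\sqrt q$ and $\|Z_j-Z_j^+\|\le q^{-1/2}$.

A right singular vector of $Z_j^+$ has the form $Z_j'o/\sigma$, where $\sigma\ge q^{-1/2}$ and $o$ is a unit vector in the range of $\Pi_j$. Expand $o=\sum a_iv_i$ in the basis above. Over the same indices, $\sum a_i^2\le\kappa_0$ and $\sum\|Z_j'v_i\|^2\le\kappa_0$. Hence the singular vector is a linear combination of the $y_i$ whose coefficients have absolute sum at most $\kappa_0\sqrt q$. It follows that

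$$|\operatorname{tr}(W-I_p)(Z_j^+)'AZ_l^+|\le\kappa_0^2q^2\mu.$$

The remaining matrix $\Omega=Z_j'AZ_l-(Z_j^+)'AZ_l^+$ has $\|\Omega\|_F\le2/\sqrt q$. Lemma A.4 with $r=f/6$ gives

$$P\{|\operatorname{tr}(W-I_p)\Omega|>\eta/2\mid Z\}\le\Big(\frac{4C_2}{\eta\sqrt q}\Big)^{f/6}\le16^{-n}$$

for a large enough constant $q$. With this $q$, apply Lemma A.4 to the matrices $y_iy_{i'}'$, taking $r=\gamma_4n$ for a small constant $\gamma_4$. We obtain

$$P\{\kappa_0^2q^2\mu>\eta/2\mid Z\}\le k^2e^{-\gamma_4n}.$$

The total failure probability in this step is at most $2\cdot4^{-n}+k^2e^{-\gamma_4n}$. This establishes (B.3).

*Step 3: comparison with every subset.* Put $\|A\|_W^2=\operatorname{tr}AWA'$. The objective in (4.1) is convex, with quadratic part $\frac12\|H_wZ\|_W^2$. It equals $C(H_w)+\frac12\sum_lw_l\|(P_l-H_w)Z\|_W^2$. By optimality, its value at the vertex $j$ exceeds its minimum by at least $\frac12\|(P_j-H_{\hat w})Z\|_W^2$. Therefore

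$$C(P_j)-C(H_{\hat w})\ge\frac12\sum_l\hat w_l\|B_l-B_j\|_W^2. \tag{B.4}$$

Suppose that (B.3) holds. For any $w$, put $B_w=\sum_lw_lB_l$. Expanding the squares gives

$$\begin{aligned}
&\{\|H_wZ-M\|_F^2-L(j_*)\}-\{C(H_w)-C(P_{j_*})\}\\
&\qquad=2\sum_lw_l\{\langle\Xi,B_l\rangle-p\operatorname{tr}A_l\}+2[Q_{j_*}Z,B_w]-[B_w,B_w].
\end{aligned}$$

The absolute value of this expression is at most $5\epsilon\sum_lw_lb_l^2$. Also,

$$\|B_l-B_j\|_W^2\ge(b_l-b_j)^2-2\epsilon(b_l^2+b_j^2).$$

With $s=(\sum_l\hat w_lb_l^2)^{1/2}$, inequality (B.4) now gives

$$L(j)-L(\hat\Theta_{\rm Q})\ge\tfrac12(s-b_j)^2-6\epsilon(s^2+b_j^2). \tag{B.5}$$

Apply (B.5) to $j_*$, and use the second inequality in (B.3). We get

$$L(j)-L(\hat\Theta_{\rm Q})\ge\tfrac12s^2-6\epsilon(s^2+b_j^2). \tag{B.6}$$

Since $(s-b_j)^2+s^2\ge(s^2+b_j^2)/3$ and $\epsilon=1/72$, the right sides of (B.5) and (B.6) have a nonnegative average. Hence $\operatorname{Reg}(\hat\Theta_{\rm Q})\le0$.

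Finally, (B.4) with $j=\omega$ always gives $\|Z-H_{\hat w}Z\|_W^2\le2pk$. Thus

$$L(\hat\Theta_{\rm Q})\le2\|\Xi\|_F^2+4pk\|S\|/\nu,$$

and the $L^2$ norm of the right side is at most a constant times $pk$. The bound on the expected regret follows from the Cauchy–Schwarz inequality and A4, with $\gamma_1=\gamma_2/4$ and $C_1$ large. ∎

### B.5. Proof of Theorem 5.1

We use a prior under which all selection rules are equivalent, as in Kempthorne (1984). Let the entries of $M$ be independent standard normal variables. Given the data, the entries of $M-Z/2$ are independent $\mathrm N(0,1/2)$. For every $j$ we have $\|P_jZ-Z/2\|_F=\|Z\|_F/2$. Hence

$$L(j)-L(l)=-2\langle M-Z/2,(P_j-P_l)Z\rangle.$$

For $j\ne l$, this is a nondegenerate centered normal variable given the data. Any other member of $\mathcal F$ therefore beats the selected model with posterior probability $1/2$. This proves (1).

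The same calculation shows that every selection rule, including a constant one, has Bayes risk $pk$. If $j\subset l$ differ by $r$ variables, the difference of their risks is $\|(P_l-P_j)M\|_F^2-pr$. Under the prior it is distributed as $\chi_m^2-m$, with $m=pr$. The prior mean of the minimum risk is thus at most $pk-\mathrm E(m-\chi_m^2)_+$. By Stirling's inequality,

$$\mathrm E(m-\chi_m^2)_+=\frac{2(m/2)^{m/2}e^{-m/2}}{\Gamma(m/2)}\ge\sqrt{m/\pi}\,e^{-1/(6m)}\ge0.47\sqrt m.$$

This proves (2). ∎

### B.6. Proof of Theorem 5.2

Write $\hat M=G^{1/2}\hat\Theta$.

(1) Choose $j\ne l$ attaining the minimum in (2.4), so that $\|P_j-P_l\|_F\le k\alpha$. Put $g=pk$. Consider the prior under which the columns of $M$ are independent $\mathrm N_k(0,gP_j)$, and let $\mathbb P_j$ be the resulting law of the data. Define $\mathbb P_l$ similarly.

Under the first prior, suppose that $A=\hat M-P_jZ\ne0$. We have

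$$L(\hat\Theta)-L(j)=\|A\|_F^2-2\langle M-P_jZ,A\rangle.$$

Given the data, the inner product is normal, with mean $-\langle P_jZ,A\rangle/(1+g)$ and variance $g\|P_jA\|_F^2/(1+g)$. Thus the posterior probability of positive regret is at least

$$\Phi\big(-\|P_jZ\|_F/\sqrt{g(1+g)}\big).$$

This bound also holds when $P_jA=0$, since the probability is then one. Under $\mathbb P_j$, we have $\mathrm E\|P_jZ\|_F^2\le g(1+g)$. By Markov's inequality, the Bayes probability of positive regret is at least

$$\Phi(-u)\{\mathbb P_j(\hat M\ne P_jZ)-u^{-2}\},\qquad u>0. \tag{B.7}$$

The same bound holds for $l$.

The sum of the two Kullback–Leibler divergences between $\mathbb P_j$ and $\mathbb P_l$ is

$$\frac{pg^2}{2(1+g)}\|P_j-P_l\|_F^2\le\frac{k^3p^2\alpha^2}2.$$

The two error probabilities of any test have sum at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Since $P_jZ\ne P_lZ$ almost surely,

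$$\mathbb P_j(\hat M\ne P_jZ)+\mathbb P_l(\hat M\ne P_lZ)\ge\beta.$$

Averaging (B.7) over the two priors, with $u=2/\sqrt\beta$, proves (1).

(2) Let $\mathbb P_0$ be the law of the data when $M=0$. Let $\mathbb P_1$ be the uniform mixture over the $2k$ means $M=\pm2\sqrt p\,x_ie_1'/\|x_i\|$, where $e_1$ is the first coordinate vector of $\mathbb R^p$.

Put $r_{ii'}=x_i'x_{i'}/(\|x_i\|\|x_{i'}\|)$. The matrix $(r_{ii'})$ has trace $k$ and norm at most $\kappa^2$. The chi-square divergence of $\mathbb P_1$ from $\mathbb P_0$ is therefore

$$\frac1{k^2}\sum_{i,i'}\{\cosh(4pr_{ii'})-1\}\le\frac{e^{4p}}{2k^2}\sum_{i,i'}r_{ii'}^2\le\frac{\kappa^2e^{4p}}{2k}\le\frac14.$$

Hence their total variation distance is at most $1/4$.

When $M=0$, the empty model has loss zero, so the regret is positive whenever $\hat M\ne0$. Under a mean in the mixture, $\hat M=0$ has loss $4p$, while $L(\{i\})\sim\chi_p^2$ is below $4p$ with probability at least $3/4$. The two probabilities of positive regret thus have sum at least

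$$\mathbb P_0(\hat M\ne0)+\mathbb P_1(\hat M=0)-\tfrac14\ge\tfrac12.$$

This proves (2). ∎
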